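\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.05in]{geometry}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{{\cal F}}
\newcommand{\fr}{{\rm free}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{result}{Result}

\title{\bfseries A Spectral Threshold for Finding the Fuzzy Sphere\\ in a Random Matrix and its Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a single configuration $M$ of a Gaussian field on the fuzzy sphere and its Laplacian $B$, given in an unknown basis, reveal the coordinates of the sphere. For propagators $G(l)\sim l^\alpha$ with $\alpha>-2$, and for the free field with mass proportional to $N$, we find the large-$N$ spectrum, isolated eigenvalues included, of every fixed hermitian polynomial in the left and right multiplications by $M$ and $B$. There is a sharp threshold. Below it, no such operator has isolated eigenmatrices correlated with the coordinates. Above it, a quadratic operator built from the denominator of the correlated Wigner distribution has them, with an explicit overlap. For power laws this happens exactly when $\alpha^3-10\alpha^2-96\alpha-128>0$.
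\end{abstract}

\section{Introduction}

Large random matrices are useful because they forget most of the details of their definition. Wigner's semicircle is the oldest example. Voiculescu showed that several Gaussian matrices behave in the same way, their traces being described by free semicircular variables \cite{voic}.

In field theory on a fuzzy space, what is forgotten is the space itself. A field on the fuzzy sphere is an $N\times N$ matrix $M$, and the geometry enters through the Laplacian $B=\Delta M=\sum_j[L_j,[L_j,M]]$, where $L_j$ are the $SU(2)$ generators. Steinacker argued that the eigenvalues of a free noncommutative field form a semicircle \cite{stein}. Nair, Polychronakos and Tekel then computed the joint distribution of $M$ and $B$ \cite{NPT}. For variables of unit variance it is
\begin{equation}
\rho(x,y)=\frac{\rho(x)\rho(y)}{D_\gamma(x,y)},\qquad
D_\gamma(x,y)=1-\gamma^2+\frac{\gamma^2(x^2+y^2)-\gamma(1+\gamma^2)\,xy}{1-\gamma^2}
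\label{npt}
\end{equation}
where $\rho(x)$ is the semicircle on $[-2,2]$. They expected the correlation $\gamma$ to reflect the emergent geometry. Tekel extended the calculation to more matrices and other orderings, and again only two-point functions enter \cite{tekel}. Two suitably correlated matrices from the Gaussian unitary ensemble (GUE), with no sphere behind them, have the same limiting traces.

This raises a question. Suppose that we are handed one pair $(M,B)$ in an unknown basis, and are told the propagator but not the $L_j$. Can we find the sphere?

We look for it among the eigenmatrices of operators such as $Y\mapsto MYB+BYM$, that is, of fixed polynomials in left and right multiplications. These do not refer to a basis. We answer the question for this class of observables, allowing any fixed number $d$ of rotationally invariant Gaussian fields, such as $M,\Delta M,\dots,\Delta^{d-1}M$. The fields must obey the scaling conditions of subsection 2.1, which for $G(l)\sim l^\alpha$ mean $\alpha>-2$.

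To each spin $l$ we associate an explicit $d\times d$ matrix $\Lambda_l$. The harmonics of spin $l$ produce isolated eigenvalues of some observable if and only if
\begin{equation}
\theta_l=\tr\Lambda_l^2>1
\label{thr}
\end{equation}
When this holds, a sum of the denominators $D_\gamma$ in (\ref{npt}), with $x$ and $y$ read as left and right multiplication, finds these harmonics with squared overlap $1-1/\theta_l$. For the pair $(M,B)$ with a power-law propagator, the coordinates are found in this sense exactly when $-2<\alpha<-1.674\ldots$ or $\alpha>16.35\ldots$. With $M$ and its first three Laplacians they are found for every $\alpha>-2$.

The closest mathematical results concern strong convergence, that is, the absence of isolated eigenvalues. For ordinary polynomials it is known for the GUE \cite{HT} and for Gaussian matrices with general covariances \cite{BBH,JLNP}. For \emph{independent} matrices acting on the left and on the right it was conjectured by Hayes \cite{hayes} and proved in \cite{BC}, with other proofs and extensions in \cite{BoC2,MdS,CGV}. The same matrices act on both sides in the theory of random quantum channels. There the bulk spectrum was found in \cite{LSY}, and for Haar unitaries the operators $U\otimes\bar U$ have no isolated eigenvalue other than the one on the identity matrix \cite{hastings,BoC1}. In the present problem the two sides are dependent, the polynomial is arbitrary and the ensemble is not unitarily invariant. Nontrivial isolated eigenvalues then occur, and we determine all of them with their multiplicities.

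Several ingredients are borrowed. We use Haagerup's inequality \cite{haag}, in Bo\.zejko's form for semicircular variables \cite{boz}; such inequalities were applied to strong convergence in \cite{MdS}. Comparing a Gaussian matrix with a simpler one, pairing by pairing, is an idea found in \cite{buch,pisier}. That left and right multiplications differ from a tensor product only by compact operators is familiar from free groups \cite{AO}. Finally, (\ref{thr}) is an analogue of the Kesten--Stigum condition \cite{KS}, and our quadratic operator is an analogue of the Bethe Hessian of a sparse graph \cite{SKZ,SZ,DM}.

\section{Ensembles and two-sided spectra}

\subsection{The ensembles}

Let $\tau=N^{-1}\Tr$, and let ${\cal H}_N$ be the space of $N\times N$ matrices with inner product $\tau(Y^*Y')$ and norm $\|Y\|_2$. Other norms of matrices and operators are operator norms. The projector on spin $l$, where $\Delta=l(l+1)$, is denoted by $\Pi_l$. An orthonormal hermitian basis $e_\mu$ of this subspace obeys, by Schur's lemma,
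\begin{equation}
\sum_{\mu}e_\mu^2=2l+1
\label{schur}
\end{equation}
The coordinates are $n_j=2L_j/\sqrt{N^2-1}$. It is convenient to trade $\Delta$ for
\begin{equation}
{\cal T}Y=\sum_j n_jYn_j=Y-\frac{2\,\Delta Y}{N^2-1}
\end{equation}
whose eigenvalues $t_l=1-2l(l+1)/(N^2-1)$ lie in $(-1,1]$.

Let $Z_1,\dots,Z_J$ be independent GUE matrices with $\E\,\tau(Z_i^2)=1$. We consider $d$ fields
\begin{equation}
X_a=\sum_{i=1}^J\sum_{l=0}^{N-1}\phi^N_{ai}(l)\,\Pi_lZ_i,\qquad a=1,\dots,d
\label{fields}
\end{equation}
with $d$ and $J$ fixed. The multipliers $\phi_a^N(l)\in\mathbb R^J$ are assumed throughout to satisfy three conditions.
\begin{enumerate}
\item[(i)] $|\phi^N_a(l)|\le C\,(N/(l+1))^\kappa$ for some $0\le\kappa<1$.
\item[(ii)] There are continuous functions $\phi_a$ on $[-1,1)$ such that $\max_{l\ge\epsilon N}|\phi_a^N(l)-\phi_a(t_l)|\to0$ for every $\epsilon>0$.
\item[(iii)] The $\phi_a$ are orthonormal in $L^2(dt/2;\mathbb R^J)$.
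\end{enumerate}
The last one is only a normalization. With $P_l$ the Legendre polynomials, we define
\begin{equation}
\Lambda_l^{ab}=\frac12\int_{-1}^1\phi_a(t)\cdot\phi_b(t)\,P_l(t)\,dt,\qquad \theta_l=\tr\Lambda_l^2
\label{Lam}
\end{equation}

The field of \cite{NPT} with propagator $G(l)$ is $M=\sum_l\sqrt{NG(l)}\,\Pi_lZ$, and its variance is $f=N^{-1}\sum_l(2l+1)G(l)$. The ratio $NG(l)/f$ tends to a probability density $\eta(t)$ with respect to $dt/2$ in the two cases
\begin{align}
&G(l)/l^\alpha\to{\rm const}>0,\quad\alpha>-2: &&\eta(t)\propto(1-t)^{\alpha/2}\label{power}\\
&G(l)=[N^2\tilde\mu^2+l(l+1)]^{-1},\quad\tilde\mu>0: &&\eta(t)\propto(1+2\tilde\mu^2-t)^{-1}\label{mass}
\end{align}
The second is the free field with its mass scaled as in \cite{tekel}. If $p_0,p_1,\dots$ are the orthonormal polynomials of $\eta$, then
\begin{equation}
X_a=p_{a-1}({\cal T})M/\sqrt f,\qquad \phi_a=p_{a-1}\sqrt\eta
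\label{lapl}
\end{equation}
satisfy (i)--(iii). These fields are known linear combinations of $M,\Delta M,\dots,\Delta^{d-1}M$.

A \emph{two-sided observable} is a polynomial $Q$ in hermitian variables $x_1,\dots,x_d,y_1,\dots,y_d$, in which every $x_a$ commutes with every $y_b$. Its coefficients do not depend on $N$. It defines an operator $Q_N$ on ${\cal H}_N$ through
\begin{equation}
x_aY=X_aY,\qquad y_aY=YX_a
\end{equation}
If all the fields are conjugated by a unitary matrix, so are the eigenmatrices of $Q_N$. Limits of random quantities will be limits in probability, and ``with high probability'' means with probability tending to one.

We shall need to approximate the multipliers by polynomials. Let $X=\sum_l\psi^N(l)\Pi_lZ$, where $\psi^N$ satisfies (i) and (ii) with limit $\psi$. By (\ref{schur}), $\sigma^2=\|\E X^2\|$ equals $N^{-2}\sum_l(2l+1)\psi^N(l)^2$. The covariance matrix of the entries of $X$ has norm $v^2=\max_l\psi^N(l)^2/N$. For any centered hermitian Gaussian matrix, the noncommutative Khintchine inequality and its refinement in \cite{BBH} state that
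\[
\E\|X\|\le C\sigma\sqrt{\log N},\qquad \E\|X\|\le2\sigma+C\sqrt{\sigma v}\,(\log N)^{3/4}
\]
Also ${\rm Var}\,\|X\|\le v^2$, by Gaussian concentration. We apply the first inequality to the modes $l<N^{3/4}$, for which $\sigma^2=O(N^{-(1-\kappa)/2})$. We apply the second to the other modes, for which $v^2=O(N^{-1/2})$ and $\sigma\to\|\psi\|_{L^2}$. This gives
\begin{equation}
\|X\|\le2\|\psi\|_{L^2}+o(1)
\label{approx}
\end{equation}
An orthonormal family in $L^2$ can be approximated by orthonormal families of polynomials. Hence, with high probability, the $X_a$ are as close as we wish in operator norm to fields $\sum_i\tilde\phi_{ai}({\cal T})Z_i$ with orthonormal polynomial multipliers $\tilde\phi_a$. We call these \emph{polynomial fields}.

\subsection{The large-$N$ limit and its sectors}

The $n_j$ have commutators of order $1/N$, their squares add up to one, and their traces are rotationally invariant. They therefore converge in distribution to the coordinates of a uniform point of $S^2$. By Voiculescu's theorem \cite{voic,AGZ}, the normalized traces of polynomials in $Z_i,n_j$ converge almost surely to those of free semicircular variables which are free from these coordinates. The Hilbert space of the limit has the standard Fock description \cite{shl}
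\begin{equation}
\F=\bigoplus_{k\ge0}L^2\big((S^2)^{k+1}\big)\otimes(\mathbb C^J)^{\otimes k}
\end{equation}
with the normalized measure on each sphere. We call $k$ the level. For $\phi\in L^2(dt/2;\mathbb R^J)$ define left and right creation operators by
\begin{align*}
(U(\phi)\xi)({\bf n}_0,\dots,{\bf n}_{k+1})&=\phi({\bf n}_0\cdot{\bf n}_1)\otimes\xi({\bf n}_1,\dots,{\bf n}_{k+1})\\
(V(\phi)\xi)({\bf n}_0,\dots,{\bf n}_{k+1})&=\xi({\bf n}_0,\dots,{\bf n}_k)\otimes\phi({\bf n}_k\cdot{\bf n}_{k+1})
\end{align*}
Both have norm $\|\phi\|_{L^2}$, since ${\bf n}_0\cdot{\bf n}_1$ is uniform on $[-1,1]$. Left multiplication by $n_j$ is multiplication by the $j$-th coordinate of the first point. Left multiplication by $Z_i$ is $U+U^*$, with $\phi$ the $i$-th unit vector. Right multiplications use the last point and $V+V^*$. Applied to the function $1$ at level zero, the polynomials in $Z_i,n_j$ give a dense subspace of $\F$.

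Multiplying by $n_j$ on both sides and summing replaces $\phi(t)$ by $t\phi(t)$; compare the bilocal description of the Laplacian in \cite{ST}. Writing $U_a=U(\phi_a)$ and $V_a=V(\phi_a)$, we are led to let two-sided observables act on $\F$ by
\begin{equation}
x_a=U_a+U_a^*,\qquad y_a=V_a+V_a^*
\end{equation}

To make the limit precise, we say that $Y_N\in{\cal H}_N$ converges to $\xi\in\F$ if for every $\epsilon>0$ there is a polynomial $A$ in $Z_i,n_j$ with $\|\xi-A\|<\epsilon$ in $\F$ and $\limsup\|Y_N-A\|_2<\epsilon$. Convergence in probability can be tested on subsequences, so we may assume that the countably many auxiliary limits used below hold almost surely. Every $\xi$ is a limit, and inner products of convergent sequences converge. Moreover, for hermitian $Q$ and continuous $h$,
\begin{equation}
Y_N\to\xi\quad\Longrightarrow\quad h(Q_N)Y_N\to h(Q)\xi
\label{weak}
\end{equation}
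For polynomial fields and polynomial $h$ this holds because $h(Q_N)$ is bounded and maps polynomials to polynomials. The general case follows from (\ref{approx}) and uniform approximation of $h$.

From the definitions and the Funk--Hecke formula we find
\begin{equation}
U_a^*U_b=V_a^*V_b=\delta_{ab},\qquad [U_a,V_b]=0,\qquad [U_a^*,V_b]=\sum_l\Lambda_l^{ab}\,\Omega_l
\label{alg}
\end{equation}
where $\Omega_l$ projects on the spherical harmonics of degree $l$ at level zero. The first relation says that the $X_a$ become free semicircular variables, whatever the multipliers. The sphere appears only in the last relation, which involves both sides.

For a word $u=u_1\cdots u_p$ we write $U_u=U_{u_1}\cdots U_{u_p}$, and similarly $V_u$ and $X_u$. Let $\omega$ be a unit harmonic of degree $l$. By (\ref{alg}), the closed span of the vectors $U_uV_v\omega$ is invariant under $U_a,V_a$ and their adjoints, and all its matrix elements are determined by $\Lambda_l$. We call it the sector $\F_l$. Its level zero is spanned by $\omega$, so orthogonal harmonics generate orthogonal sectors. Thus
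\begin{equation}
\F=\F'\oplus\bigoplus_{l\ge0}\F_l^{\oplus(2l+1)}
\label{dec}
\end{equation}
where $[U_a^*,V_b]=0$ on $\F'$. The matrices of spin $l$ are the symmetric traceless polynomials of degree $l$ in the $n_j$. Any sequence of them with $\|Y_N\|_2=1$ therefore has subsequences converging to unit harmonics, and (\ref{weak}) gives
\begin{equation}
\la Y_N,h(Q_N)Y_N\ra\to\la\omega,h(Q)\omega\ra_{\F_l}
\label{harm}
\end{equation}

We also need the tensor product $\F_\fr$ of two full Fock spaces over $\mathbb C^d$, which is a sector with $\Lambda=0$. Its vacuum state $\varphi$ is a faithful trace on the $C^*$-algebra of the $x_a,y_a$. Let $\|Q\|_\fr$ and $\Sigma(Q)$ be the norm and spectrum of $Q$ on this space. The operator $Y\mapsto AYA'$ has trace $N^2\tau(A)\tau(A')$. Hence, for hermitian $Q$, the distribution of the $N^2$ eigenvalues of $Q_N$ tends to the distribution $\rho_Q$ of $Q$ in the state $\varphi$. Its support is $\Sigma(Q)$, which we call the bulk. It does not depend on the multipliers.

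Define the Wick polynomials by $W_\emptyset=1$, $W_a=x_a$ and $W_{abu}=x_aW_{bu}-\delta_{ab}W_u$. By induction,
\begin{equation}
W_u(x)=\sum_{k=0}^pU_{u_1}\cdots U_{u_k}U^*_{u_{k+1}}\cdots U^*_{u_p}
\label{normal}
\end{equation}
and likewise for $W_v(y)$. Every observable has an expansion
\begin{equation}
Q=\sum_{u,v}E_{uv}W_u(x)W_v(y),\qquad \|Q\|_2^2\equiv\sum_{u,v}|E_{uv}|^2=\varphi(Q^*Q)\le\|Q\|_\fr^2
\label{exp}
\end{equation}
On $\F'$ and on $\F_\fr$, the $U_uV_v$ with given word lengths are isometries with orthogonal ranges. By (\ref{normal}), the part of $Q$ with lengths $(p,q)$ is a sum of $(p+1)(q+1)$ matrices between such families of isometries, each of Hilbert--Schmidt norm $(\sum|E_{uv}|^2)^{1/2}$. Summing over $(p,q)$ we obtain Haagerup's inequality on these two spaces,
\begin{equation}
\|Q\|\le(r+1)^3\|Q\|_2,\qquad r=\deg Q
\label{haag}
\end{equation}

A loss polynomial in the degree can always be removed. Suppose that a dense set of vectors in some invariant subspace satisfies, for all $Q$,
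\begin{equation}
|\la\xi,Q\xi\ra|\le C_\xi\,(\deg Q+1)^3\,\|Q\|_\fr
\label{crit}
\end{equation}
Applying this to $(Q^*Q)^k$ with $k\to\infty$ shows that the spectral measure of $Q^*Q$ in $\xi$ is supported in $[0,\|Q\|_\fr^2]$. So $\|Q\|\le\|Q\|_\fr$ on the subspace, which then carries a representation of the free $C^*$-algebra. The spectrum of $Q$ on it is consequently contained in $\Sigma(Q)$. By (\ref{haag}) and (\ref{exp}), this applies to $\F'$.

\subsection{Recursion rules for Wick-ordered products}

The limit (\ref{weak}) does not exclude eigenvalues whose eigenmatrices have no limit in $\F$. To exclude them we establish a version of (\ref{haag}) at finite $N$. In this subsection and the next the fields are polynomial, with multipliers of degree at most $l_0$.

We work with fixed linear combinations of expressions $A_0\,\tau(A_1)\cdots\tau(A_k)$, where the $A$'s are monomials in $Z_i,n_j$. One of them may also contain a test matrix $Y$, once, and the expression is then regarded as an operator on ${\cal H}_N$. In either case its norm is bounded by a fixed polynomial in $\max_i\|Z_i\|$. A contraction of two copies of the same $Z$, marked by dots, obeys
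\begin{equation}
\dot ZA\dot Z=\tau(A),\qquad \tau(A\dot Z)\,\dot Z=N^{-2}A
\label{rules}
\end{equation}
The Wick-ordered expression $\wick{F}$ is the sum over all sets of disjoint contractions in $F$, with a factor $-1$ for each contraction. The matrix $Y$ is held fixed in this operation.

We write $F\simeq F'$ if $(\E\|F-F'\|^m)^{1/m}\to0$ for every sequence $m=O(\log N)$. Since $\E\|Z\|\to2$ and $\|Z\|$ has Gaussian concentration on the scale $N^{-1/2}$, we have $\max(\|Z\|-2,0)\simeq0$. By H\"older's inequality, $\simeq$ is preserved under multiplication by our expressions, and any term carrying $N^{-2}$ is $\simeq0$. The second rule in (\ref{rules}) then gives
\begin{equation}
\wick{\tau(A)F}\simeq\wick{\tau(A)}\ \wick{F}
\label{fact}
\end{equation}
Suppose that $A$ contains $k\ge1$ factors $Z$ and no $Y$. Then $\wick{\tau(A)}$ is the component of $\tau(A)$ in the $k$-th Wiener chaos. Its second moment is at most ${\rm Var}\,\tau(A)$, which is $O(N^{-2})$ by the Poincar\'e inequality. By hypercontractivity its $L^m$ norm is $O(m^{k/2}/N)$. For such $A$, both sides of (\ref{fact}) are therefore $\simeq0$.

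We draw three consequences. First, $X_a\,\wick{X_{bu}}$ equals $\wick{X_{abu}}$ plus the Wick-ordered contractions of $X_a$ with each of the other factors. The contraction with $X_b$ is $\E(X_aX_b)$, which by (\ref{schur}) is a scalar tending to $\delta_{ab}$. Each of the others encloses a $Z$ in a trace and is $\simeq0$. This is the recursion for the Wick polynomials, so $\wick{X_u}\simeq W_u(X)$.

Second, $\wick{X_uYX_v^*}$ differs from $\wick{X_u}\,Y\,\wick{X_v^*}$ by the terms with a contraction across $Y$. If we perform that contraction first, $Y$ enters a trace, and it can leave only at the cost of $N^{-2}$. Since $W_v(y)Y=YW_v(X)^*$, the observable (\ref{exp}) satisfies
\begin{equation}
Q_NY\simeq\sum_{u,v}E_{uv}\,\wick{X_uYX_v^*}+F_NY,\qquad F_NY=\sum_k b_k\,A_k\,\tau(A_k'Y)
\label{split}
\end{equation}
The last sum is finite, the monomials $A_k,A'_k$ do not depend on $N$, and the $b_k$ are fixed multiples of products of traces.

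Third, consider a single GUE matrix and the operator ${\cal W}_{p,q}Y=\wick{Z^pYZ^q}$. Let $w_k=w_k(Z)$ be the Chebyshev polynomials, $w_k(2\cos\vartheta)=\sin(k+1)\vartheta/\sin\vartheta$, so that $\wick{Z^k}\simeq w_k$. We contract an extra $Z$ on the left with each factor in turn. By (\ref{fact}) and the cyclicity of the trace,
\begin{equation}
Z\,{\cal W}_{p,q}Y\simeq{\cal W}_{p+1,q}Y+{\cal W}_{p-1,q}Y+\sum_{k=0}^{q-1}\tau(Yw_{p+k})\,w_{q-1-k}
\end{equation}
with ${\cal W}_{-1,q}=0$ and ${\cal W}_{0,q}Y\simeq Yw_q$. The solution is
\[
{\cal W}_{p,q}Y\simeq w_pYw_q-\sum_{i=0}^{p-1}\sum_{k=0}^{q-1}\tau(Yw_{i+k})\,w_{p-1-i}\,w_{q-1-k}
\]
Since $|w_k|\le k+1$ on $[-2,2]$, we conclude that for $m=O(\log N)$
\begin{equation}
\limsup_{N\to\infty}\big(\E\|{\cal W}_{p,q}\|^m\big)^{1/m}\le(p+q+1)^5
\label{one}
\end{equation}

\subsection{A bound on diagrams of every genus}

We now compare
\[
{\cal O}Y=\sum_{|u|=p,\ |v|=q}E_{uv}\,\wick{X_uYX_v^*}
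\]
with ${\cal W}_{p,q}$, diagram by diagram. The matrices standing next to the $Z$'s in $X_u$ have spin at most $2l_0$. Let $e_\mu$ be an orthonormal basis of hermitian harmonics with these spins. There are $\nu=(2l_0+1)^2$ of them, and $\|e_\mu\|\le\sqrt\nu$ by (\ref{schur}). We expand
\[
X_u=\sum\xi_u(\mu_0,i_1,\mu_1,\dots,i_p,\mu_p)\ e_{\mu_0}Z_{i_1}e_{\mu_1}\cdots Z_{i_p}e_{\mu_p}
\]
By (\ref{rules}), the Euclidean inner product of the arrays $\xi_u$ and $\xi_{u'}$ is the fully nested contraction of $\tau(X_u^*X_{u'})$. This equals $\prod_k\E\,\tau(X_{u_k}X_{u'_k})$ and tends to $\delta_{uu'}$. The coefficient array of $\cal O$ is ${\sf E}=\sum E_{uv}\,\xi_u\otimes\bar\xi_v$, so its Euclidean norm satisfies $|{\sf E}|^2\to\sum|E_{uv}|^2$.

Let $m\ge2$ be even. The trace of $({\cal O}^*{\cal O})^{m/2}$ on ${\cal H}_N$ is a sum of products of two matrix traces. Each of the $m$ factors $\cal O$ or ${\cal O}^*$, which we call blocks, supplies one string of matrices to each trace. Because of the Wick ordering, the expectation is a sum over the pairings $\pi$ of the $Z$'s in which no pair lies inside a block. There are $k=m(p+q)/2$ pairs. A pairing arranges the $2k+2m$ matrices $e_\mu$ in $\lambda$ closed index loops, and contributes
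\[
N^{\lambda-k}\,C(\pi)
\]
Here $C(\pi)$ is the complete contraction of $m$ arrays ${\sf E}$ or $\bar{\sf E}$ with a factor $\delta_{ii'}$ for each pair and a factor $\tau(e_{\mu_1}\cdots e_{\mu_s})$ for each loop. The rules (\ref{rules}), applied to two unnormalized traces, show that $\lambda-k\le2$.

Consecutive matrices in a loop belong to different blocks. Indeed, an $e_\mu$ is followed in its trace either by a $Z$, whose partner lies in another block, or by the first matrix of the adjacent block. So there are no loops of length one, and a loop of length two is a Kronecker delta between different blocks. We regard a loop of length $s\ge3$ as one more array. It has $\nu^s$ entries bounded by $\nu^{s/2}$, and so its Euclidean norm is at most $\nu^s$.

Every index is now shared by exactly two \emph{different} arrays. Such a contraction is bounded by the product of the Euclidean norms: we merge two arrays at a time over all their common indices, and use the Schwarz inequality at each step. Furthermore,
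\[
\sum_{{\rm loops},\ s\ge3}s\ \le\ 3\sum_{\rm loops}(s-2)=6m+6(k-\lambda)
\]
With $N'=\lfloor N/\nu^6\rfloor$, and using $\lambda-k\le2$, we obtain
\begin{equation}
N^{\lambda-k}|C(\pi)|\le\big(\nu^6|{\sf E}|\big)^m\left(\frac N{\nu^6}\right)^{\lambda-k}\le4\,\big(\nu^6|{\sf E}|\big)^m\,(N')^{\lambda-k}
\end{equation}
The sum of $(N')^{\lambda-k}$ over the same pairings is exactly $\E\Tr({\cal W}_{p,q}^*{\cal W}_{p,q})^{m/2}$ for one GUE matrix of size $N'$. Hence
\[
\E\|{\cal O}\|^m\le4N^2\,\big(\nu^6|{\sf E}|\big)^m\ \E\|{\cal W}^{(N')}_{p,q}\|^m
\]
We take $m=2\lceil\log N\rceil$, so that $(4N^2)^{1/m}\to e$. By (\ref{one}) and Markov's inequality, $\|{\cal O}\|\le6\nu^6(p+q+1)^5(\sum|E_{uv}|^2)^{1/2}$ with high probability. Summing over $(p,q)$ in (\ref{split}) gives
\begin{equation}
\|Q_N-F_N\|\le6\nu^6\,(r+1)^6\,\|Q\|_2+o(1),\qquad r=\deg Q
\label{key}
\end{equation}
Thus an inequality of the type (\ref{haag}) holds at finite $N$, once an operator of bounded rank is removed.

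\subsection{The isolated eigenvalues}

Let $Q$ be hermitian, and let $h$ be a continuous function vanishing in a neighborhood of $\Sigma(Q)$. We first prove a compactness property.
\begin{quote}
(C) For every $\epsilon>0$ there is a finite list of polynomials in $Z_i,n_j$ such that, with high probability, every $h(Q_N)Y$ with $\|Y\|_2\le1$ is within $\epsilon$ in ${\cal H}_N$ of a member of the list.
\end{quote}

Take polynomial fields first. With high probability $\|Q_N\|\le R$ for a constant $R$. Choose a real polynomial $g$ with $|g|\le1/2$ on $\Sigma(Q)$ and $g\ge1$ on the part of the support of $h$ in $[-R,R]$. On this interval we can write $h=g^kh_k$ with $|h_k|\le|h|$. The observable $g(Q)^k$ has degree linear in $k$, while $\|g(Q)^k\|_2\le2^{-k}$. For large fixed $k$, (\ref{key}) therefore makes $g(Q_N)^k$ as close as we wish to an operator $F_N$ of the form (\ref{split}). Then $h(Q_N)$ is close to $F_Nh_k(Q_N)$. The latter maps the unit ball to combinations of finitely many fixed monomials with bounded coefficients, and a finite net of coefficients gives (C).

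For general fields, (\ref{approx}) shows that $h(Q_N)$ is as close as we wish in norm to the same operator for polynomial fields. The bulk $\Sigma(Q)$ is the same for both, so (C) holds again.

Now apply (C) to a function that vanishes near $\Sigma(Q)$ and equals one on the support of $h$. Let $Y_N^1,Y_N^2,\dots$ be an orthonormal basis of eigenmatrices for the eigenvalues $\varepsilon_N^1,\varepsilon_N^2,\dots$ of $Q_N$ in that support. For $\epsilon=1/2$, no member of the list is within $\epsilon$ of two of them, so their number is bounded. Along a subsequence the number is constant and the eigenvalues have limits $\varepsilon^i$.

By a diagonal argument we may also assume that, for each $\epsilon=1/k$, each $Y_N^i$ eventually stays within $\epsilon$ of one fixed polynomial. These polynomials form a Cauchy sequence in $\F$. Hence $Y_N^i\to\xi^i$, with the $\xi^i$ orthonormal. Passing to the limit in $h(Q_N)=\sum_ih(\varepsilon_N^i)|Y^i_N\ra\la Y^i_N|$ by means of (\ref{weak}), we find
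\[
h(Q)=\sum_ih(\varepsilon^i)\,|\xi^i\ra\la\xi^i|\qquad\text{on }\F
\]
So $h(Q)$ has finite rank, and its trace is the limit of $\Tr h(Q_N)$, whichever subsequence was chosen. Since $\F'$ does not contribute in (\ref{dec}), we have proved the following.

\begin{result}
Let the fields satisfy {\rm (i)--(iii)}, let $Q$ be a hermitian two-sided observable, and let $h$ be continuous and vanish in a neighborhood of $\Sigma(Q)$. Then, in probability,
\begin{equation}
\Tr_{{\cal H}_N}h(Q_N)\ \to\ \sum_{l\ge0}(2l+1)\,\Tr_{\F_l}h(Q)
\label{main}
\end{equation}
The operators on the right have finite rank, and only finitely many are nonzero.
\end{result}

In the limit, the isolated eigenvalues thus form complete $SU(2)$ multiplets, although the individual configuration has no rotational symmetry.

We may also add to $Q_N$ a hermitian finite sum of maps $Y\mapsto A\,\tau(A'Y)$, with $A,A'$ fixed polynomials in the $X_a$. Any polynomial in $Q_N$ then changes by a sum of the same form, so (C) persists. In the limit the added terms act within $\F_0$, and the sectors with $l\ge1$ are unaffected.

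\section{The threshold}

\subsection{The case $\theta_l\le1$}

It remains to decide which sectors contribute to (\ref{main}). In $\F_l$, the relations (\ref{alg}) give $U_a^*V_{v_1}\cdots V_{v_q}\omega=\Lambda_l^{av_q}V_{v_1}\cdots V_{v_{q-1}}\omega$. With (\ref{normal}), this yields, for words of lengths $p$ and $q$,
\begin{equation}
\la\omega,W_u(x)W_v(y)\,\omega\ra=\delta_{pq}\prod_{k=1}^p\Lambda_l^{u_kv_k}
\label{vac}
\end{equation}
For $d=1$ and $l\ge1$ these are the moments of (\ref{npt}) with $\gamma=\Lambda_l$, because $1/D_\gamma=\sum_k\gamma^kw_k(x)w_k(y)$. The correlated Wigner distribution thus appears a second time, as the joint distribution of left and right multiplication by one field in the state of a harmonic.

The squares of the numbers (\ref{vac}) at length $p$ add up to $\theta_l^{\,p}$. If $\theta_l\le1$, the Schwarz inequality gives
\[
|\la\omega,Q\omega\ra|\le(\deg Q+1)^{1/2}\,\|Q\|_2
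\]
Applied to $A^*QA$, this proves (\ref{crit}) for $\xi=A\omega$, where $A$ is any observable. These vectors are dense in $\F_l$, since $W_u(x)W_v(y)\omega$ equals $U_uV_v\omega$ up to lower levels. So the spectrum of every observable on $\F_l$ lies in the bulk.

If $\theta_l<1$ we can say more. Let $K$ be the series (\ref{exp}) whose coefficients are the numbers (\ref{vac}). By (\ref{haag}) it converges in norm on $\F_\fr$, and $\la\omega,Q\omega\ra=\varphi(K^*Q)$. As $\varphi$ is a trace, $\la\omega,h(Q)\omega\ra\le\|K\|\int h\,d\rho_Q$ for $h\ge0$. Combining these facts with (\ref{harm}), we arrive at

\begin{result}
Assume {\rm (i)--(iii)} and $\theta_l\le1$. Let $Q$ be any hermitian two-sided observable, and let $Y_N$ be unit matrices of spin $l$. The sector $l$ does not contribute to {\rm(\ref{main})}. For every $\delta>0$, the projection of $Y_N$ on the eigenmatrices of $Q_N$ with eigenvalues at distance at least $\delta$ from the bulk tends to zero. If $\theta_l<1$, the limiting spectral measure of $Q_N$ in $Y_N$ is at most $C\rho_Q$, with $C$ independent of $Q$.
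\end{result}

The last statement shows that, strictly below the threshold, a spectral window inside the bulk does no better. If it holds a small fraction of the $N^2$ eigenmatrices, it holds a comparably small fraction of the harmonic.

\subsection{The case $\theta_l>1$}

For $\theta_l>1$ the series $K$ diverges. For one field, however, $K^{-1}$ is the polynomial $D_\gamma$, which suggests working with the denominators instead. Let $c$ be a real symmetric $d\times d$ matrix with $\tr c^2<1$. After an orthogonal change of the fields, under which the $\Lambda_l$ are conjugated, we may take $c={\rm diag}(c_1,\dots,c_d)$. We define
\begin{equation}
H=1+\sum_a\big[D_{c_a}(x_a,y_a)-1\big]
\end{equation}
Explicitly,
\begin{equation}
H_NY=(1-\tr c^2)\,Y+\sum_a\frac{c_a^2\,(X_a^2Y+YX_a^2)-c_a(1+c_a^2)\,X_aYX_a}{1-c_a^2}
\label{H}
\end{equation}

This observable factorizes in every sector. On $\F_l$, put $\Omega=|\omega\ra\la\omega|$ and
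\[
S=\sum_ac_aU_aV_a,\qquad
\Gamma=1+\sum_a\frac{c_a^2\,(U_aU_a^*+V_aV_a^*)-c_a\,(U_aV_a^*+V_aU_a^*)}{1-c_a^2}
\]
From (\ref{alg}) we have $U_a^*S=c_aV_a$, $V_a^*S=c_aU_a$ and $S^*S=\tr c^2$. Therefore
\begin{align*}
\Gamma S&=\sum_a\frac{c_a(1+c_a^2)\,U_aV_a-c_a^2\,(U_a^2+V_a^2)}{1-c_a^2}\\
S^*\Gamma S&=\sum_a\frac{c_a^2+c_a^4-c_a^3\,(U_aV_a^*+V_aU_a^*+2\Lambda_l^{aa}\Omega)}{1-c_a^2}
\end{align*}
The part of $H$ that raises the level is $-\Gamma S$, and the part that lowers it is $-S^*\Gamma$. The level-preserving parts of $x_a^2$, $y_a^2$ and $x_ay_a$ are $1+U_aU_a^*$, $1+V_aV_a^*$ and $U_aV_a^*+V_aU_a^*+\Lambda_l^{aa}\Omega$. Substituting these, we find that the level-preserving part of $H$ is $\Gamma+S^*\Gamma S-\tr(c\Lambda_l)\,\Omega$. Since $\Omega S=0$, we obtain
\begin{equation}
H=(1-S^*)\,\big[\,\Gamma-\tr(c\Lambda_l)\,\Omega\,\big]\,(1-S)
\label{factor}
\end{equation}

The operator $1-S$ is invertible, because $\|S\|^2=\tr c^2<1$. Also $\pm(U_aV_a^*+V_aU_a^*)\le U_aU_a^*+V_aV_a^*$, while $\sum_aU_aU_a^*$ and $\sum_aV_aV_a^*$ are projectors. Hence
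\[
\Gamma\ \ge\ 1-\sum_a\frac{|c_a|}{1+|c_a|}\,(U_aU_a^*+V_aV_a^*)\ \ge\ \frac{1-\|c\|}{1+\|c\|}\ >\ 0
\]
Setting $\Lambda=0$ in (\ref{factor}) shows that the bulk $\Sigma(H)$ is strictly positive.

In $\F_l$ we have $\Gamma\omega=\omega$. The bracket in (\ref{factor}) thus has the eigenvalue $1-\tr(c\Lambda_l)$ on $\omega$ and is strictly positive on the orthogonal complement. So $H$ has a zero mode in $\F_l$ exactly when $\tr(c\Lambda_l)=1$. The zero mode is then unique, and is given by
\begin{equation}
\zeta=\sum_{k\ge0}S^k\omega,\qquad \la\omega,\zeta\ra=1,\qquad \|\zeta\|^2=\frac1{1-\tr c^2}
\end{equation}
By Result 1, the spectrum of $H$ on $\F$ does not accumulate at zero. Finally, the hyperplane $\tr(c\Lambda_l)=1$ meets the ball $\tr c^2<1$ exactly when $\theta_l>1$, and its closest point to the origin is $\Lambda_l/\theta_l$. Together with (\ref{harm}) and (\ref{main}), this proves

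\begin{result}
Assume {\rm (i)--(iii)} and $\theta_l>1$. Choose $c$ with $\tr(c\Lambda_l)=1$ and $\tr c^2<1$, and let $\delta>0$ be sufficiently small. With high probability, the number of eigenvalues of {\rm(\ref{H})} in $(-\delta,\delta)$ is the sum of $2l'+1$ over the spins with $\tr(c\Lambda_{l'})=1$. These eigenvalues tend to zero and are separated from the bulk. If $\Pi$ is the projector on their eigenmatrices, then for unit matrices $Y_N$ of spin $l$,
\begin{equation}
\|\Pi Y_N\|_2^2\to1-\tr c^2
\label{overlap}
\end{equation}
For $c=\Lambda_l/\theta_l$ the limit is $1-1/\theta_l$.
\end{result}

For the coordinates we take $l=1$. Suppose that $\Lambda_{l'}\neq\Lambda_1$ for all $l'\ne1$. Almost every $c$ on the hyperplane of $\Lambda_1$ then avoids all the other hyperplanes, and we may choose such a $c$ arbitrarily close to $\Lambda_1/\theta_1$. There are exactly three eigenvalues near zero. Their orthonormal eigenmatrices $Y_1,Y_2,Y_3$ can be taken hermitian, since $H_N$ commutes with $Y\mapsto Y^*$. Polarizing (\ref{overlap}), we find that after an orthogonal transformation of the three,
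\begin{equation}
\tau\big(Y_i\,\sqrt3\,n_j\big)\to\sqrt{1-\tr c^2}\ \delta_{ij}
\label{coord}
\end{equation}

\subsection{Special cases}

For the fields (\ref{lapl}), $\Lambda_1$ is the $d\times d$ Jacobi matrix of the weight $\eta$. Hence $\theta_1$ is \emph{the sum of the squares of the zeros of $p_d$}, and it increases with $d$.

Consider first the power law (\ref{power}), and put $\beta=\alpha/2$. In the variable $s=(1-t)/2$, $p_d$ is proportional to ${}_2F_1(-d,d+\beta+1;\beta+1;s)$. The first two elementary symmetric functions of its zeros are
\[
s_1=\frac{d(d+\beta)}{2d+\beta},\qquad s_2=\binom d2\frac{(d+\beta)(d+\beta-1)}{(2d+\beta)(2d+\beta-1)}
\]
From $\theta_1=d-4s_1+4s_1^2-8s_2$ we get
\begin{equation}
\theta_1=d-\frac{4d^2(d+\beta)^2}{(2d+\beta)^2(2d+\beta-1)}
\label{theta}
\end{equation}
Within the range $\alpha>-2$ there are four cases.
\begin{enumerate}
\item \underline{$M$ alone}:\\
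Here $\theta_1=\alpha^2/(\alpha+4)^2<1$, and the coordinates are never seen.

\item \underline{$M$ and $B$}:\\
The condition $\theta_1>1$ becomes
\begin{equation}
\alpha^3-10\alpha^2-96\alpha-128>0
\end{equation}
that is, $\alpha<-1.674\ldots$ or $\alpha>16.35\ldots$. The GUE, $\alpha=0$, has $\theta_1=2/3$, $\theta_2=4/25$ and $\theta_l=0$ for $l\ge3$. In that case only $l=0$ can contribute to (\ref{main}). Every two-sided observable then has the same limiting spectrum as for two GUE matrices with the same correlation, $\gamma=\sqrt3/2$.

\item \underline{$M$, $B$ and $\Delta B$}:\\
The condition is $(\beta-3)(\beta^2+2\beta-6)>0$. It holds except in the window $2\sqrt7-2\le\alpha\le6$. For the GUE, $\theta_1=6/5$.

\item \underline{$d\ge4$}:\\
For $d=4$ the condition is $3\beta^3+5\beta^2+16\beta+320>0$, which holds for all $\beta>-1$. For large $d$ we have $\theta_1\sim d/2$. The overlap therefore tends to one when $d\to\infty$ after $N\to\infty$.
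\end{enumerate}
For $d\ge2$, the diagonal element of $\Lambda_l$ in the direction of $B$ is the ratio of Pochhammer symbols $(-\beta-2)_l/(\beta+4)_l$. Its modulus at $l=1$ is smaller than at $l=0$ and larger than at any $l\ge2$. So $\Lambda_l\ne\Lambda_1$ for $l\neq1$, and (\ref{coord}) applies whenever $\theta_1>1$.

For the free field (\ref{mass}), let $z=1+2\tilde\mu^2$. Let $q_k=\frac12\int_{-1}^1P_k(t)\,dt/(z-t)$ be the Legendre functions of the second kind, and put $\varrho_k=q_k/q_{k-1}$. The polynomial $P_d-\varrho_dP_{d-1}$ is orthogonal, with weight $\eta$, to $1$ and to $(z-t)t^k$ for $k\le d-2$. It is therefore proportional to $p_d$, which gives
\begin{equation}
\theta_1=\frac23+\frac49\,\varrho_2^2\quad(d=2),\qquad\qquad\theta_1=\frac65+\frac9{25}\,\varrho_3^2\quad(d=3)
\end{equation}
The continued fraction $\varrho_k=k/[(2k+1)z-(k+1)\varrho_{k+1}]$ shows that $\varrho_k$ lies in $(0,1)$ and decreases with $z$. The limits of $\varrho_2$ at $z=1$ and $z=\infty$ are one and zero. Hence the pair $(M,B)$ is above the threshold exactly when $\tilde\mu<\tilde\mu_c$, where
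\begin{equation}
\varrho_2(1+2\tilde\mu_c^2)=\frac{\sqrt3}2,\qquad \tilde\mu_c\approx0.0089
\end{equation}
The triple $(M,B,\Delta B)$ is above it for every $\tilde\mu>0$. Since $\Lambda_l^{11}=q_l/q_0$ decreases strictly with $l$, (\ref{coord}) applies here too.

Finally, we may use $d$ independent configurations of $M$, given in the same unknown basis, and no Laplacians. The $\Lambda_l$ are then multiples of the identity. For the power law, the condition for seeing the coordinates is $d\,\alpha^2/(\alpha+4)^2>1$, which has precisely the Kesten--Stigum form.

\section{Conclusions and discussion}

The limiting traces of a Gaussian field and its Laplacians retain only their two-point functions. Under conditions (i)--(iii), we have shown that the sphere can nevertheless survive in a single configuration, in finitely many of the $N^2$ eigenvalues of a two-sided observable. Formula (\ref{main}) accounts for all the isolated eigenvalues, and spin $l$ occurs for some observable exactly when $\tr\Lambda_l^2>1$. Higher degree does not improve the threshold, since the quadratic operator (\ref{H}) already attains it.

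The argument of section 2 also applies to ordinary GUE matrices, for which the multipliers are constant. If the observable uses disjoint sets of matrices on the left and on the right, the relevant commutators in (\ref{alg}) vanish on all of $\F$ and there are no isolated eigenvalues. The theorem of \cite{BC} on tensor products, in the sense of convergence in probability, is thus a special case of Result 1. Its proof here rests on Wick's theorem and the norm of a single GUE matrix.

Our threshold concerns the spectra of observables of fixed degree. It does not exclude other ways of finding the $L_j$, for example by solving the nonlinear equation $B=\Delta M$ for them. Whether that can be done efficiently below the threshold is open. We have also not shown that $1-1/\theta_l$ is the largest overlap attainable by a two-sided observable. The range $\alpha\le-2$, which includes the free field at fixed mass, violates condition (i) and needs a separate treatment.

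The sphere entered mainly through the numbers (\ref{Lam}). On other homogeneous fuzzy spaces we expect the zonal spherical functions to replace the Legendre polynomials. The multiplicities of the isolated eigenvalues would then distinguish spaces whose fields have identical Wigner distributions.

\end{document}
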